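# Monotone Dynamic Programs Cannot Approximate Time-Dependent Sequencing in $(2-\delta)^N$ Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Routes and production sequences are often planned with durations that vary over the day. Dynamic programming sequences $N$ such items exactly in about $2^N$ steps, and trimming is the usual way to trade accuracy for speed. We determine how much methods of this kind can gain in the worst case. We consider *monotone programs*: fixed recursions whose steps evaluate completion times or apply arbitrary nondecreasing functions of two values, such as minima, maxima, sums and roundings. For every $\delta>0$ there is a constant $c$ such that, for large $N$ and any $\rho>1$, a monotone program that approximates the optimal completion time within a factor $\rho$ on the horizon $\rho^{N^c}$ needs $(2-\delta)^N$ steps. The bound uses no complexity assumption. It holds for a single objective, with piecewise linear FIFO processing times that grow at most in proportion to time. Hence the base 2 of the Bellman–Held–Karp recursion is optimal in this class. The proof also gives the optimal base for monotone circuits solving Set Cover with polynomially many sets of logarithmic size.

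*Key words:* time-dependent costs; dynamic programming; approximation; traveling salesman problem; monotone circuits

## 1. Introduction

In many planning problems, the time that a task takes depends on when it starts. A delivery is slower in the rush hour, and a repair takes longer once the damage has spread. Dynamic programming handles such effects well, because it builds a schedule in chronological order and can discard a partial schedule that finishes the same work later than another.

Two things make it expensive. First, each state may carry many non-dominated cost vectors. Second, the state records which items have been processed, so there are $2^N$ states. Dabia et al. (2011) address the first difficulty by trimming, that is, by keeping one cost vector in each box of a geometric grid. They assume the FIFO property and a growth condition, and aim at a running time polynomial in $N$ and $\epsilon^{-1}\ln B$, where $\epsilon$ is the precision and $B$ bounds the objectives. Their guarantee needs the compared schedules to have the same continuations (see Section 4), so the second difficulty remains. This raises the question whether a better recursion, built from dominance and rounding in any way at all, can use the allowed error to remove most of the states.

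In this paper we show that no fixed recursion of this kind can even lower the base of the exponential. The FIFO property, dominance and rounding are all monotone, and we allow *every* monotone operation on two values at unit cost. Intermediate values need not describe schedules.

There are two contributions.

- Deciding Set Cover on $n+o(n)$ elements, with polynomially many sets of size $O(\log n)$, requires monotone circuits of size $(2-\delta)^n$ (Theorem 1 and Corollary 1). The polynomial and the constant in the set size depend on $\delta$.
- Under the two assumptions of Dabia et al., a monotone program needs $(2-\delta)^N$ steps to achieve any ratio $\rho>1$, once $\ln B/\ln\rho$ is a sufficiently large polynomial in $N$ (Theorem 2). The exact recursion uses at most $N2^N$ steps.

The second result carries over to multi-objective problems and to the time-dependent traveling salesman problem, which contain our problem as a special case. Neither result applies to non-monotone methods such as linear programming, algebraic sieving or beam search.

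Section 2 reviews earlier work. Section 3 gives the definitions, and Section 4 describes the class of recursions. Section 5 derives the bound for set partitioning, and Section 6 transfers it to sequencing. Section 7 concludes. The proofs are in the Appendix.

## 2. Literature Review

The recursion over subsets is due to Bellman (1962) and Held and Karp (1962). Malandraki and Dial (1996) apply it to time-dependent routing and restrict the number of states heuristically. Trimming goes back to Ibarra and Kim (1975). It gives fully polynomial schemes when the state graph is small, as for dynamic multi-objective shortest paths (Maristany de las Casas et al. 2021). For the ordering of general monotone functions, Kawase et al. (2018) exclude polynomial-time constant-factor approximations unless P = NP. Results of this type do not identify the base of the exponential.

Unconditional bounds on dynamic programming mostly concern *pure* recursions, which use only minimum and addition. Jerrum and Snir (1982) prove that the Held–Karp recursion is essentially optimal among them. Jukna and Seiwert (2020a) treat approximation, and Kluk and Nederlof (2025) treat graphs of bounded pathwidth. These bounds depend on the restricted set of operations. For spanning trees, allowing maxima as well reduces an exponential bound to a cubic one (Jukna and Seiwert 2020b).

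Bounds for general monotone computation begin with Razborov (1985) and Alon and Boppana (1987). Pudlák (1997) and Haken and Cook (1999) extend them to arbitrary nondecreasing real gates. Later advances include lifting theorems (Garg et al. 2020, Lovett et al. 2022), robust sunflowers (Cavalar et al. 2022) and an exponential bound for matching (Cavalar et al. 2025). Measured in the number of input variables, our bound is weaker than the best of these. Its content is that it matches the upper bound in the number of elements. We know of no earlier result that determines this base for general monotone circuits on a covering or sequencing problem.

For unrestricted algorithms, the optimality of base 2 for sets of bounded size is the Set Cover Conjecture of Cygan et al. (2016). Krauthgamer and Trabelsi (2019) formulate a version for sets of logarithmic size. Corollary 1 proves the monotone analogue of that version, with a weaker dependence of the set size on $\delta$. Cancellation beats base 2 for undirected Hamiltonicity (Björklund 2014), and it would refute the Set Cover Conjecture if the asymptotic rank conjecture holds (Björklund and Kaski 2024, Pratt 2024).

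Several ideas in our proof are borrowed. Small certificates and modular negative instances are in the tradition of Razborov's matching bound. Charging each solution to one gate is the bottleneck counting of Haken and Cook. Garg et al. delete small error sets gate by gate. Lemma 1 is related to the additive energy bounds on the cube of Kane and Tao (2017). The main new ingredients are the instances of Section 5.1 and a weighted count that loses only an arbitrarily small part of the exponent.

## 3. Definitions, Notation and Background

We write $[q]=\{1,\dots,q\}$ and use $\log$ for the binary logarithm.

**Definition 1 (Time-dependent sequencing).** There are $N$ items. Item $j$, started at time $t\ge0$, takes time $c^j(t)\ge 0$ and ends at $f_j(t)=t+c^j(t)$. A schedule is an order $(j_1,\dots,j_N)$ of all items. It starts at time 1 and completes at $f_{j_N}\circ\dots\circ f_{j_1}(1)$. The least completion time is $\mathrm{OPT}$. An instance has *horizon* $B$ if every schedule completes by time $B$.

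We impose the two assumptions of Dabia et al. (2011).

**Assumption 1 (FIFO).** Every $f_j$ is nondecreasing.

**Assumption 2 (Growth).** $c^j(\alpha t)\le\alpha c^j(t)$ for all $j$, all $t$ and all $\alpha\ge1$.

A multi-objective instance has further costs, which are nondecreasing in time and satisfy Assumption 2. An $\epsilon$-approximate Pareto set contains a schedule that completes by $(1+\epsilon)\mathrm{OPT}$, so it suffices to prove lower bounds with these costs equal to zero. Definition 1 is also the time-dependent traveling salesman problem in which travel to customer $j$ takes $c^j(t)$ and the return to the depot is free.

**Definition 2 (Monotone circuit).** A monotone circuit is a sequence of nodes with values in $[0,\infty]$. Each node is an input, a constant, or $\phi(g_1,g_2)$, where $g_1,g_2$ are earlier nodes and $\phi$ is any function that is nondecreasing in both arguments. The last node is the output. The size is the number of nodes.

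**Definition 3 (Slot system).** A slot system on an $n$-element set $G$ consists of families $\mathcal F_1,\dots,\mathcal F_q$ of subsets of $G$. All sets in $\mathcal F_i$ have the same size $s_i\ge1$, and $\sum_i s_i=n$. An input has a bit $y_{i,S}$ for each $i$ and each $S\in\mathcal F_i$. It is *feasible* if there are sets $S_i\in\mathcal F_i$ with $y_{i,S_i}=0$ that partition $G$. A circuit *decides* the system if its output on every feasible input is smaller than its output on every infeasible input.

For a prime $p$, let $\psi(a)=\exp(2\pi\mathrm i a/p)$. For $\chi\in\mathbb F_p^G$ and a set or list $S$ of elements, put $\chi(S)=\sum_{j\in S}\chi_j$, counting repetitions. The density and the Fourier coefficients of a nonempty set $Z\subseteq\mathbb F_p^G$ are
$$\nu(Z)=|Z|/p^n,\qquad \widehat Z(z)=\mathbb E_{\chi\in Z}\,\psi(\langle z,\chi\rangle).$$
The vector $\alpha_U$ agrees with $\alpha$ on $U$ and is zero elsewhere.

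Besides the inequalities of Chebyshev, Chernoff and Hoeffding, we use the lemma of Sauer (1972) and Shelah (1972). It states that if a family has more than $\sum_{i\le d}\binom ni$ subsets of $G$, then there is a set $W$ of size $d+1$ such that every subset of $W$ is the intersection of $W$ with a member of the family.

## 4. A Monotone Formulation of Dynamic Programming

Under Assumption 1, $\mathrm{OPT}$ is the value at the full item set of the recursion
$$F(\emptyset)=1,\qquad F(S)=\min_{j\in S}f_j\big(F(S\setminus\{j\})\big).\tag{1}$$

The set $S$ cannot simply be dropped from the state. Take two items with $c^1(t)=K$ and $c^2(t)=2Kt$, which satisfy both assumptions. After one stage, item 1 alone dominates item 2 alone. Its only continuation completes at $(1+K)(1+2K)$, whereas $\mathrm{OPT}=1+3K$. The guarantee of Dabia et al. therefore fails when schedules with different item sets are compared. Their induction requires the retained schedule to admit the next item of the discarded one.

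The following class allows many other ways of saving states.

**Definition 4 (Monotone program).** A monotone program is a sequence of steps with values in $[0,\infty]$. Each step is one of the following:

- a constant;
- a nondecreasing function of two earlier values;
- an evaluation $f_j(g)$ at an earlier value $g$, where $f_j(\infty)=\infty$.

The program may depend arbitrarily on $N$, $\rho$ and $B$, but not on the instance. It is a *$\rho$-approximation* if its last value lies in $[\mathrm{OPT},\rho\,\mathrm{OPT}]$ on every $N$-item instance of horizon $B$ that satisfies Assumptions 1 and 2.

Evaluations of further costs may be allowed as well, since they vanish on our instances.

Recursion (1) is a monotone program with at most $N2^N$ steps. Trimming on any fixed acyclic state graph also gives a monotone program. For each state and each grid vector of costs, store the earliest time at which the state is reached within those rounded costs. An arc labeled $j$ offers the time $f_j(t)$ to a grid vector if the updated costs fit within it, and offers $\infty$ otherwise. This test is monotone, and so are minima and the rounding of times.

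The class also permits merged or hashed states, maxima of several relaxations, interpolation between table entries, and nonserial combinations of subproblems. It does not permit choosing which states to generate after looking at their values.

## 5. A Lower Bound Based on Set Partitioning

We construct a slot system with many solutions. Its infeasible inputs come from weights $\chi$ modulo $p$: only sets of weight zero are available, while $G$ has weight one. We then show that every solution has a short description relative to some node of the circuit. The description saves almost one bit per element, so there must be almost $2^n$ nodes.

### 5.1. Setting up the instances

The first lemma says that, for a large prime, a set of density $2^{-Cn}$ has few large Fourier coefficients on any cube.

**Lemma 1.** *For all $C,\eta>0$ there are a positive integer $r$ and an odd prime $p$ such that the following holds for large $n$. If $Z\subseteq\mathbb F_p^G$ and $\nu(Z)\ge2^{-Cn}$, then for all $z_0\in\mathbb F_p^G$ and $\alpha\in(\mathbb F_p\setminus\{0\})^G$,*
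$$\sum_{U\subseteq G}|\widehat Z(z_0+\alpha_U)|^{2r}\le2^{\eta n}.$$

Fix $\gamma\le1/8$ with $1/\gamma$ a positive integer, and choose the parameters in the order of Table 1. Throughout, $n$ is large in terms of $\gamma$.

**Table 1. Parameters. Those in the first four rows depend only on $\gamma$.**

| Role | Value |
|---|---|
| Menu size and load | $D=\gamma^{-3}$, $\ b=4D/\gamma$ |
| Bias | $\lambda=2^{-b-2}$ |
| Arguments of Lemma 1 | $C=3+\log(2D\lambda^{-3})$, $\ \eta=\lambda^2\gamma/(8b+4)$ |
| Moment and prime | $r$ and $p$ from Lemma 1 |
| Length of a list | $k=\lceil(4r+2)\log n\rceil$ |
| Number of slots | $q=\lfloor\gamma n/k\rfloor$ |
| Lists per slot | $m=\lambda^{-3k}$ |

Split $G$ into a set $G_2$ of $n_2=qk$ auxiliary elements and a set $G_1$ of $n_1=n-n_2$ main elements. Then $\gamma n/2\le n_2\le\gamma n$ and $q\le n/\log n$. Define
$$\beta(\chi)=\frac1{n_2}\sum_{j\in G_2}\psi(\chi_j).$$

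Each main element receives a menu of slots to which it may go. Each slot receives a supply of lists of auxiliary elements.

**Lemma 2.** *There are menus $M_j\subseteq[q]$ of size $D$ for $j\in G_1$, and lists $A_{i,u}\in G_2^k$ for $i\in[q]$ and $u\in[m]$, with the following properties.*

*(a) Each slot lies in at most $bk$ menus.*

*(b) For each $J\subseteq[q]$ with $|J|\le q/2$, at most $\gamma n$ elements $j$ satisfy $|M_j\cap J|>(\frac12+\gamma)D$.*

*(c) For all $i$ and $\chi$, we have $\big|\mathbb E_{u\in[m]}\psi(\chi(A_{i,u}))\big|\le|\beta(\chi)|^k+\lambda^k$.*

*(d) For at least $\frac12e^{-n_2}m^q$ choices of $(u_1,\dots,u_q)$, the lists $A_{i,u_i}$ together contain each element of $G_2$ exactly once.*

A *plan* $P$ on $J\subseteq[q]$ chooses, for each $i\in J$, an index $u_i\in[m]$ and a set $T_i\subseteq\{j\in G_1:i\in M_j\}$, with the sets $T_i$ pairwise disjoint. Let $v_i$ be the vector that counts the occurrences of each element in $T_i$ and $A_{i,u_i}$. The *weight* of the plan is
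$$\mu(P)=m^{-|J|}\prod_{j\in\bigcup_iT_i}\frac1{|M_j\cap J|}.$$
This normalization ensures that, for each $J$ and each $U\subseteq G_1$,
$$\text{the plans on $J$ with }\textstyle\bigcup_iT_i=U\text{ have total weight at most }1.\tag{2}$$

A *solution* is a plan on $[q]$ in which every element of $G$ occurs exactly once. Its vectors $v_i$ are the indicators of sets $S_i$ that partition $G$. By Lemma 2(d), there are at least $\frac12e^{-n_2}m^qD^{n_1}$ solutions. By Lemma 2(a), the vector $(|S_1|,\dots,|S_q|)$ takes at most $(bk+1)^q\le2^{n_2}$ values. Let $X$ be the set of solutions with its most frequent value. Then
$$|X|\ge\tfrac12(2e)^{-n_2}m^qD^{n_1}.\tag{3}$$

Our slot system takes for $\mathcal F_i$ the sets $S_i$ that occur in members of $X$. It satisfies
$$|\mathcal F_i|\le m2^{bk}=n^{O(1)},\qquad s_i\le(b+1)k=O(\log n).\tag{4}$$

A plan on a nonempty set $J$ *resonates* with $Z$ if
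$$\Big|\widehat Z\Big(\sum_{i\in J}a_iv_i\Big)\Big|\ge n^{-|J|}\quad\text{for some }a\in(\mathbb F_p\setminus\{0\})^J.$$

**Lemma 3.** *If $\nu(Z)\ge2^{-Cn}$ and $J\ne\emptyset$, the plans on $J$ that resonate with $Z$ have total weight at most $2^{k|J|}$.*

Since $kq\le\gamma n$, a comparison with (2) shows that resonance is almost as informative as knowing which main elements the plan uses. The main elements give this bound for large $J$, and the auxiliary elements give it for small $J$.

### 5.2. Worst case size of a monotone circuit

Fix a monotone circuit of size $L\le2^n$ that decides the system. We test it on two kinds of inputs.

- A solution $x\in X$ gives the feasible input with $y_{i,S}=0$ exactly when $S=S_i$.
- A vector $\chi$ with $\chi(G)=1$ gives the input with $y_{i,S}=0$ exactly when $\chi(S)=0$. This input is infeasible, because a partition would force $\chi(G)=0$.

We write $g(x)$ and $g(\chi)$ for the values of node $g$ on these inputs.

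A *fragment* is the restriction $x_I$ of some $x\in X$ to a proper subset $I$ of $[q]$. There are at most $2^qm^qD^{n_1}\le2^{(C-3)n}$ fragments. For $0\le w\le q$ put
$$\tau_w=2^{-(C-1)n}(2p)^{-w}.$$
Since $q=o(n)$, we have $\tau_w\ge2^{-Cn}$.

Start with all $\chi$ such that $\chi(G)=1$, and process the nodes in order. Let $Y_g$ be the set of vectors that remain when node $g$ is reached. For a fragment $x_I$, let
$$Y_g[x_I]=\{\chi\in Y_g:\chi(S_i)=0\text{ for all }i\in I\}.$$
Let $\tilde g(x_I)$ be the largest value taken by $g$ on $Y_g[x_I]$ for which the set
$$Z_g(x_I)=\{\chi\in Y_g[x_I]:g(\chi)\ge\tilde g(x_I)\}$$
has density at least $\tau_{|I|}$. By maximality, the set
$$E_g(x_I)=\{\chi\in Y_g[x_I]:g(\chi)>\tilde g(x_I)\}$$
has density less than $\tau_{|I|}$. After defining these sets for all fragments, delete every $E_g(x_I)$ and move to the next node.

This process is well defined. The total deleted density never exceeds $L\,2^{(C-3)n}\tau_0\le2^{-n}$. Since $I\neq[q]$, the linear forms $\chi(G)$ and $\chi(S_i)$, $i\in I$, are independent. Thus $Y_g[x_I]$ always has density at least $p^{-q}-2^{-n}\ge\tau_0$.

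We say that a proper subset $I$ of $[q]$ *certifies* $x$ at $g$ if $\tilde g(x_I)\le g(x)$.

**Lemma 4.** *Let $x\in X$.*

*(a) There are a node $g=\phi(g_1,g_2)$ and sets $I_1,I_2$ with $|I_1|,|I_2|<q/2\le|I_1\cup I_2|$ such that, for $h=1,2$, the set $I_h$ certifies $x$ at $g_h$ and no proper subset of it does.*

*(b) At any node $g$, if $I$ certifies $x$ and $I'\subsetneq I$ does not, then $x_J$ resonates with $Z_g(x_{I'})$ for some nonempty $J\subseteq I\setminus I'$.*

Part (b) reveals a solution in portions, each of which resonates with a set determined by the earlier portions. Part (a) ensures that no portion, and no remainder, contains more than half of the slots. This half is the source of the base 2.

**Theorem 1.** *For every $\delta\in(0,1)$ there is an integer $c$ such that, for all large $n$, some slot system on $n$ elements with*
$$q\le n/\log n,\qquad|\mathcal F_i|\le n^c,\qquad s_i\le c\log n$$
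*is decided by no monotone circuit of size less than $(2-\delta)^n$.*

**Corollary 1.** *For every $\delta\in(0,1)$ and all large $n$, there are a number $q$ and a family of $n^{O_\delta(1)}$ sets of size $O_\delta(\log n)$ on $n+o(n)$ elements with the following property. Every monotone Boolean circuit of fan-in two that decides whether a given subfamily contains a cover by at most $q$ sets has size at least $(2-\delta)^n$.*

The usual recursion over subsets gives such a circuit of size $2^{n+o(n)}$.

## 6. Results for Time-Dependent Sequencing

The transfer to sequencing must add only $o(n)$ items, since otherwise the base would drop. We do this by storing the name of the current set in the clock.

A *timetable* has items with positive integer lengths $d_j$ of total $T$, and penalties $\pi_j(u)\in\{0,1\}$ for $u=0,\dots,T$. An order runs from time 0 without idling, and pays $\pi_j(u)$ when it starts item $j$ at time $u$.

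**Lemma 5.** *For a slot system as in Theorem 1 there are $2^{o(n)}$ timetables, each with $n+4cq$ items and the same total length $T=n^{O(1)}$, with the following properties. The lengths do not depend on the input $y$. Each penalty is the constant 1 or a minimum of bits of $y$. The input $y$ is feasible if and only if some timetable has an order without penalty.*

The next lemma changes the time scale so that arbitrary penalties become compatible with both assumptions.

**Lemma 6.** *Let $R>1$, and take a timetable with at most $N$ items and total length $T$. There is a sequencing instance on the same items, satisfying Assumptions 1 and 2, such that:*

*(a) an order with total penalty $\kappa$ completes at $R^\kappa t_T$, where $t_T\le R^{T(2T+N+2)}$ depends only on $R$, $N$ and $T$;*

*(b) each $f_j$ is piecewise linear with $O(T)$ pieces, and a monotone circuit of size $O(T)$ computes $f_j(z)$ from $z$ and the penalties.*

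Together with Theorem 1, these lemmas give the main result.

**Theorem 2.** *For every $\delta\in(0,1)$ there are constants $c'$ and $N_0$ such that the following holds for all $N\ge N_0$ and all $\rho>1$. Every monotone program that is a $\rho$-approximation for $N$ items and horizon $B=\rho^{N^{c'}}$ has at least $(2-\delta)^N$ steps. This remains true if the program only has to handle piecewise linear instances with at most $N^{c'}$ pieces per item. It also holds for the maximum length of a random monotone program that is correct on each instance with probability at least $2/3$.*

With $\rho=1+\epsilon$ we have $\epsilon^{-1}\ln B\le N^{c'}$. Hence no monotone approximation scheme runs in
$$(2-\delta)^N\cdot\mathrm{poly}(N,\epsilon^{-1}\ln B)$$
steps, for any fixed $\delta>0$. The choice $\epsilon=N^{-c'}$ shows that the bound holds at inverse polynomial precision even when all schedules run within the time interval $[1,e]$. The choice $\rho=2^N$ shows that an exponentially large error does not help when times have polynomially many bits.

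## 7. Conclusions

Trimming controls the number of cost vectors at a state. For time-dependent sequencing, however, no fixed combination of monotone operations lowers the base 2 of the exact recursion. This holds for every approximation ratio $\rho$, under both the FIFO and the growth assumption, once $\ln B/\ln\rho$ is a sufficiently large polynomial. A faster method with a guarantee must use additional structure in the instances, choose its states adaptively, or use non-monotone operations.

The degree of that polynomial grows rapidly as $\delta$ decreases, and we have not optimized it. Our theorems do not cover constant precision on a polynomial horizon, the traveling salesman problem with time-independent costs, or Set Cover with sets of constant size.

## Appendix. Proofs

**Proof of Lemma 1.** Choose $\theta\in(0,1/2)$ with binary entropy at most $\eta/2$, so that $\sum_{i\le\theta n}\binom ni\le2^{\eta n/2}$. Choose $r$ with $r^{\theta/2}>2^{C+1}$, and an odd prime $p>r$. Let
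$$\mathcal A=\{U\subseteq G:|\widehat Z(z_0+\alpha_U)|^{2r}\ge2^{-n}\}.$$
The sets outside $\mathcal A$ contribute at most 1 to the sum in total, and each set in $\mathcal A$ contributes at most 1. It therefore suffices to show that $|\mathcal A|\le2^{\eta n/2}$.

Suppose not. The Sauer–Shelah lemma gives a set $W$ with $|W|>\theta n$ and, for each $V\subseteq W$, a set $U(V)\in\mathcal A$ with $U(V)\cap W=V$. Choose complex numbers $\omega_V$ of modulus 1 that make $\omega_V\widehat Z(z_0+\alpha_{U(V)})$ positive. With $V$ a uniform subset of $W$, define
$$\Phi(\chi)=\mathbb E_V\,\omega_V\,\psi(\langle z_0+\alpha_{U(V)},\chi\rangle).$$
The mean of $\Phi$ on $Z$ is at least $2^{-n/(2r)}$. By Jensen's inequality,
$$\mathbb E_{\chi\in\mathbb F_p^G}|\Phi(\chi)|^{2r}\ge\nu(Z)\,2^{-n}\ge2^{-(C+1)n}.\tag{5}$$

By orthogonality of characters, the left side of (5) is at most the probability that
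$$\sum_{h=1}^{r}\alpha_{U(V_h)}=\sum_{h=r+1}^{2r}\alpha_{U(V_h)}$$
for independent uniform $V_1,\dots,V_{2r}$. Since $\alpha_j\ne0$ and $p>r$, this equality forces each $j\in W$ to lie in equally many of the first $r$ and the last $r$ sets. These events are independent over $j\in W$, and each has probability $\binom{2r}r4^{-r}\le r^{-1/2}$. So the left side of (5) is at most $r^{-\theta n/2}<2^{-(C+1)n}$, a contradiction. ∎

**Proof of Lemma 2.** Choose the menus independently and uniformly among the $D$-subsets of $[q]$.

The number of menus containing a given slot is binomial with mean at most $Dn/q\le bk/2$. By Chernoff's bound, it exceeds $bk$ with probability at most $e^{-bk/6}\le n^{-2}$.

For $|J|\le q/2$, the variable $|M_j\cap J|$ has mean at most $D/2$ and variance at most $D/4$. By Chebyshev's inequality, it exceeds $(\frac12+\gamma)D$ with probability at most $1/(4\gamma^2D)=\gamma/4$. By Hoeffding's inequality, this happens for more than $\gamma n$ elements with probability at most $e^{-\gamma^2n/2}$. Union bounds over the $q$ slots and the $2^q=2^{o(n)}$ sets $J$ give (a) and (b).

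Next, choose all entries of all lists independently and uniformly in $G_2$. For fixed $i$ and $\chi$, the $m$ variables $\psi(\chi(A_{i,u}))$ are independent with mean $\beta(\chi)^k$. Apply Hoeffding's inequality to their real and imaginary parts. Their average deviates from the mean by more than $\lambda^k$ with probability at most
$$4\exp(-m\lambda^{2k}/4)\le4\exp(-n^2/4).$$
A union bound over the $qp^n$ pairs $(i,\chi)$ shows that (c) fails with probability at most $\frac12e^{-n_2}$.

The fraction of choices $(u_1,\dots,u_q)$ counted in (d) lies in $[0,1]$ and has expectation $n_2!/n_2^{n_2}\ge e^{-n_2}$. Outcomes that violate (c) contribute at most $\frac12e^{-n_2}$ to this expectation. Hence some outcome satisfies both (c) and (d). ∎

**Proof of Lemma 3.** Put $\ell=k|J|$. For $a\in(\mathbb F_p\setminus\{0\})^J$, let
$$\Sigma_a=\sum_{P\text{ on }J}\mu(P)\,\Big|\widehat Z\Big(\sum_{i\in J}a_iv_i\Big)\Big|^{2r}.$$
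We show that $\Sigma_a\le2^{\ell/2}$. This suffices: by Markov's inequality and a union bound over $a$, the resonating plans then have weight at most
$$(p\,n^{2r})^{|J|}\,2^{\ell/2}\le2^{\ell},$$
because $p\,n^{2r}\le n^{2r+1}\le2^{k/2}$.

Let $G_J$ be the set of main elements whose menus meet $J$. Draw uniform indices $u_i\in[m]$ for $i\in J$, and uniform slots $\sigma(j)\in M_j\cap J$ for $j\in G_J$, all independently. Put $\alpha_j=a_{\sigma(j)}$ for $j\in G_J$ and $\alpha_j=1$ elsewhere. Let $z(u)$ be the sum over $i\in J$ of $a_i$ times the counting vector of $A_{i,u_i}$. By the definition of $\mu$,
$$\Sigma_a=\mathbb E_{\sigma,u}\sum_{U\subseteq G_J}|\widehat Z(z(u)+\alpha_U)|^{2r}.\tag{6}$$

*Case 1: $\ell>2\eta n$.* Lemma 1 and (6) give $\Sigma_a\le2^{\eta n}\le2^{\ell/2}$.

*Case 2: $\ell\le2\eta n$.* Let
$$\xi=\chi^1+\dots+\chi^r-\chi^{r+1}-\dots-\chi^{2r},$$
where the $\chi^h$ are independent and uniform in $Z$. Then $\mathbb E\,\psi(\langle z,\xi\rangle)=|\widehat Z(z)|^{2r}$ for every $z$. Call $\xi$ *balanced* if $|\beta(d\xi)|\le3\lambda$ for all nonzero $d\in\mathbb F_p$.

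We first bound the probability that $\xi$ is not balanced. For $d\ne0$ and $\omega\in\{\pm1,\pm\mathrm i\}$, consider the positive random variable
$$\Pi_{d,\omega}=\prod_{j\in G_2}\big(1+\lambda\operatorname{Re}(\omega\psi(d\xi_j))\big).$$
Write each real part as the average of $\omega\psi(d\xi_j)$ and $\bar\omega\psi(-d\xi_j)$, and expand the product. With $\alpha'$ uniform in $\{d,-d\}^G$, Lemma 1 gives
$$\mathbb E\,\Pi_{d,\omega}\le\mathbb E_{\alpha'}\sum_{U\subseteq G_2}\lambda^{|U|}\,|\widehat Z(\alpha'_U)|^{2r}\le2^{\eta n}.$$
If $|\beta(d\xi)|>3\lambda$, then $\operatorname{Re}(\omega\beta(d\xi))\ge2\lambda$ for one of the four values of $\omega$. Since $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, this implies $\Pi_{d,\omega}\ge e^{\lambda^2n_2}$. By Markov's inequality,
$$\Pr[\xi\text{ is not balanced}]\le4p\,2^{\eta n}e^{-\lambda^2n_2}.\tag{7}$$

Now fix $\sigma$ and $U$. Since the indices $u_i$ are independent,
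$$\mathbb E_u|\widehat Z(z(u)+\alpha_U)|^{2r}\le\mathbb E_\xi\prod_{i\in J}\big|\mathbb E_{u_i}\psi(a_i\,\xi(A_{i,u_i}))\big|.$$
The product is always at most 1. For balanced $\xi$, Lemma 2(c) bounds it by $((3\lambda)^k+\lambda^k)^{|J|}\le(4\lambda)^\ell=2^{-b\ell}$. By Lemma 2(a), the sum in (6) has at most $2^{b\ell}$ terms. Using (7), $\ell\le2\eta n$ and $n_2\ge\gamma n/2$, we obtain
$$\Sigma_a\le1+4p\,2^{(2b+1)\eta n}e^{-\lambda^2\gamma n/2}.$$
As $(2b+1)\eta=\lambda^2\gamma/4$, the second term tends to zero. Thus $\Sigma_a\le2\le2^{\ell/2}$. ∎

**Proof of Lemma 4.** (a) Call a set of slots *narrow* if it has fewer than $q/2$ members.

The empty set certifies $x$ at a constant node, and at an input that has value 1 on $x$. An input with value 0 on $x$ is some $y_{i,S_i}$. It vanishes on $Y_g[x_{\{i\}}]$, so $\{i\}$ certifies $x$ there. At the output node no set certifies $x$, because $\tilde g(x_I)$ is a value on an infeasible input.

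Hence there is a first node $g$ at which no narrow set certifies $x$, and it has the form $\phi(g_1,g_2)$. Let $I_h$ be a smallest set that certifies $x$ at $g_h$. Both sets are narrow, so $I=I_1\cup I_2$ is a proper subset of $[q]$.

Every $\chi\in Y_g[x_I]$ lies in $Y_{g_h}[x_{I_h}]$ and has survived the deletion of $E_{g_h}(x_{I_h})$. Therefore
$$g_h(\chi)\le\tilde g_h(x_{I_h})\le g_h(x)\qquad(h=1,2).$$
Since $\phi$ is nondecreasing, $g(\chi)\le g(x)$. Thus $I$ certifies $x$ at $g$. By the choice of $g$, we have $|I|\ge q/2$.

(b) Put $Z=Z_g(x_{I'})$ and $w=|I\setminus I'|\ge1$. Every $\chi\in Z$ satisfies
$$g(\chi)\ge\tilde g(x_{I'})>g(x)\ge\tilde g(x_I).$$
If, in addition, $\chi(S_i)=0$ for all $i\in I\setminus I'$, then $\chi\in E_g(x_I)$. The fraction $\zeta$ of $Z$ with this additional property is therefore less than $\tau_{|I|}/\tau_{|I'|}=(2p)^{-w}$. In particular, $p^w\zeta<1/2$.

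On the other hand, orthogonality of characters gives
$$p^w\zeta=\sum_{a\in\mathbb F_p^{I\setminus I'}}\widehat Z\Big(\sum_ia_iv_i\Big).$$
The term $a=0$ equals 1. Group the other terms by the support $J$ of $a$. If no $x_J$ resonates with $Z$, their absolute values add up to at most $(1+p/n)^q-1$, which is less than $1/2$ because $q=o(n)$. Then $p^w\zeta>1/2$, a contradiction. ∎

**Proof of Theorem 1.** We use the system of Section 5.1, which has the required dimensions by (4). Consider a circuit of size $L$ that decides it. We may assume $L\le2^n$.

*Describing a solution.* Given $x\in X$, take $g,I_1,I_2$ from Lemma 4(a). Start with an empty set $K$ of revealed slots. For $h=1$ and then for $h=2$, repeat the following step while $I_h\not\subseteq K$. Apply Lemma 4(b) at $g_h$ with $I=I_h$ and $I'=I_h\cap K$, and add the resulting set $J\subseteq I_h\setminus K$ to $K$.

This produces disjoint nonempty sets $J_1,\dots,J_s$ with union $I_1\cup I_2$. Let $J_0$ be the set of the remaining slots. Each of $J_0,\dots,J_s$ has at most $q/2$ members. Call $(g,I_1,I_2,J_1,\dots,J_s)$ the *pattern* of $x$. The number of patterns is at most
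$$L\,4^q(q+1)^q\le L\,2^{n_2}.\tag{8}$$
Define the *mass* of $x$ as $\prod_{l=0}^s\mu(x_{J_l})$.

*Each pattern has small total mass.* Fix a pattern. For $l\ge1$, the plan $x_{J_l}$ resonates with a set of density at least $2^{-Cn}$, and this set is determined by the pattern and by $x_{J_1},\dots,x_{J_{l-1}}$. Moreover, $x_{J_1},\dots,x_{J_s}$ determine which main elements $x_{J_0}$ uses. Sum first over $x_{J_0}$ using (2), and then over $x_{J_s},\dots,x_{J_1}$ using Lemma 3. The solutions with this pattern have total mass at most
$$\prod_{l=1}^s2^{k|J_l|}\le2^{n_2}.\tag{9}$$

*Each solution has large mass.* In a partition of $[q]$ into at least four parts, the two smallest parts together have at most $q/2$ members. So $J_0,\dots,J_s$ can be merged into at most three sets of size at most $q/2$. By Lemma 2(b), all but $3\gamma n$ main elements $j$ satisfy $|M_j\cap J_l|\le(\frac12+\gamma)D$ for every $l$. Each main element occurs in exactly one of the plans $x_{J_l}$, and $n_1\ge(1-\gamma)n$. Hence the mass of $x$ is at least
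$$m^{-q}D^{-n_1}\big(\tfrac12+\gamma\big)^{-(1-4\gamma)n}.\tag{10}$$

The total mass of $X$ is bounded below by (3) and (10), and above by (8) and (9). Since $n_2\le\gamma n$, it follows that
$$L\ge\tfrac12\Big[(8e)^{-\gamma}\big(\tfrac12+\gamma\big)^{-(1-4\gamma)}\Big]^n.$$
The expression in brackets tends to 2 as $\gamma\to0$. Choose $\gamma$ so that it exceeds $2-\delta/2$. ∎

**Proof of Corollary 1.** Add one new element for each slot $i$, and put it into every set of $\mathcal F_i$. A cover by at most $q$ sets must use exactly one set from each slot. Since $\sum_is_i=n$, these sets partition $G$. Conversely, every such partition gives a cover.

Take a monotone Boolean circuit for the cover problem, and exchange AND with OR and 0 with 1. On the complemented inputs $y$, the new circuit outputs 0 if $y$ is feasible and 1 otherwise. Theorem 1 applies to it. ∎

**Proof of Lemma 5.** Put $w=\lceil\sqrt n\rceil$, $h=2c$ and $Q=w^h\ge n^c$. Give the sets of each $\mathcal F_i$ distinct numbers in $\{0,\dots,Q-1\}$, written with $h$ digits in base $w$.

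Each element of $G$ becomes an item of length $Q$, with a type of its own. For $0\le l<h$ and $0\le a<w$, an *opening* item of type $(l,a)$ has length $Q+aw^l$, and a *closing* item of type $(l,a)$ has length $Q-aw^l>0$. Opening and closing types are distinct.

A timetable is specified by nonnegative integers $n_{l,a}$ with $\sum_an_{l,a}=q$ for each $l$. It contains the items of $G$, together with $n_{l,a}$ opening and $n_{l,a}$ closing items of type $(l,a)$. There are at most $(q+1)^{hw}=2^{o(n)}$ timetables. Each has $n+2hq$ items and total length $T=(n+2hq)Q$.

Let $o_i=\sum_{i'<i}(2h+s_{i'})$. The *run* of a set $S\in\mathcal F_i$ with digits $a_0,\dots,a_{h-1}$ starts at time $o_iQ$ and consists of:

1. opening items of types $(0,a_0),\dots,(h-1,a_{h-1})$;
2. the elements of $S$, in a fixed order;
3. closing items of types $(0,a_0),\dots,(h-1,a_{h-1})$.

The run ends at time $o_{i+1}Q$. Number its positions $o_i,\dots,o_{i+1}-1$. The item in position $o$ starts in $[oQ,(o+1)Q)$ and ends in $[(o+1)Q,(o+2)Q)$. The elements of $S$ start at times that are congruent modulo $Q$ to the number of $S$.

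Let $\pi_j(u)$ be the minimum of $y_{i,S}$ over all runs that start an item of the type of $j$ at time $u$. If there is no such run, let $\pi_j(u)=1$.

If $y$ is feasible, concatenate the runs of the sets in a partition. This is an order without penalty in the timetable whose numbers $n_{l,a}$ count their digits.

Conversely, take an order without penalty in any of the timetables. Each of its items matches, in type and starting time, an item of a run with $y_{i,S}=0$. By induction on $o$, the item in position $o$ starts in $[oQ,(o+1)Q)$, so the matching item also has position $o$. Consequently, the $s_i$ middle positions of slot $i$ hold elements of $G$. These have length $Q$, so their starting times have a common residue modulo $Q$. They therefore all match the run of the one set $S_i\in\mathcal F_i$ that has this number. Hence they are exactly the elements of $S_i$, and $y_{i,S_i}=0$. The order uses each item once, so the sets $S_i$ partition $G$. ∎

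**Proof of Lemma 6.** Put $t_0=1$ and $t_{u+1}=R^{2T+N+2-u}\,t_u$ for $0\le u<2T$. For $0\le u\le T$, define
$$f_j(t)=R^{\pi_j(u)}\,\frac{t_{u+d_j}}{t_u}\,t\qquad\text{for }t\in[t_u,R^Nt_u].\tag{11}$$
These intervals are disjoint. Extend the first formula down to 0 and the last one up to $\infty$, and interpolate linearly across the gaps.

For $u<T$ and any values of the penalties,
$$f_j(R^Nt_u)\le R^{N+1}t_{u+d_j}\le t_{u+d_j+1}\le f_j(t_{u+1}).$$
So $f_j$ is nondecreasing, which is Assumption 1.

When $u$ increases by one, the factor $t_{u+d_j}/t_u$ is multiplied by $R^{-d_j}\le1/R$, while $R^{\pi_j(u)}$ grows by a factor of at most $R$. Thus $f_j(t)/t$ does not increase from one interval of (11) to the next. On a linear piece this ratio is monotone, so it is nonincreasing everywhere. It is also at least 1. Hence $c^j(t)=f_j(t)-t$ is nonnegative and satisfies Assumption 2.

By (11) and induction, an initial part of an order with total length $u$ and total penalty $\kappa\le N$ ends at time $R^\kappa t_u$. This proves (a).

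For (b), cut $[0,\infty]$ at $t_1,\dots,t_T$ into $T+1$ closed intervals. On each interval $K$, the formula for $f_j$ depends on at most two penalty bits. It is nondecreasing in these bits and in time.

For each $K$ and each guess of its bits, define a candidate value as follows. It is $\infty$ if $z>\max K$ or if an actual bit exceeds its guess. Otherwise it is the value of the formula, with the guessed bits, at $\max(z,\min K)$. This takes one nondecreasing function of $z$, followed by at most two nondecreasing gates that each test one bit. Every candidate is at least $f_j(z)$, and the correct interval with the correct guess gives equality. So $f_j(z)$ is the minimum of $O(T)$ candidates. ∎

**Proof of Theorem 2.** Apply Theorem 1 with $\delta/2$, and let $c$ be its constant. Let $n$ be the largest integer with $n+4cn/\log n\le N$, so that $n=N-o(N)$.

For each timetable of Lemma 5, form the instance of Lemma 6 with $R=\rho^2$. Add items with zero processing time until there are $N$ items. Since $T=N^{O(1)}$, there is a constant $c'$, depending only on $\delta$, such that these instances have horizon $\rho^{N^{c'}}$ and at most $N^{c'}$ pieces per item.

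Suppose that a monotone program with $L$ steps achieves the ratio $\rho$ on these instances. For each timetable, compute the penalties from $y$ by minima, and run the program with every evaluation replaced by the circuit of Lemma 6(b). Then take the minimum over all timetables. The result is a monotone circuit in $y$ of size $2^{o(N)}L$, where the $o(N)$ term does not depend on $\rho$.

If $y$ is feasible, some instance has $\mathrm{OPT}=t_T$, and the output is at most $\rho t_T$. If $y$ is infeasible, every instance has $\mathrm{OPT}\ge\rho^2t_T$, and the output is at least $\rho^2t_T$. The circuit therefore decides the slot system. Theorem 1 gives $2^{o(N)}L\ge(2-\delta/2)^n$, and so $L\ge(2-\delta)^N$ for large $N$.

Finally, consider a random program with at most $L$ steps. The reduction uses only $2^{N^{O(1)}}$ instances. By Hoeffding's inequality and a union bound, the median of $N^{O(1)}$ independent copies is correct on all of them with positive probability. Fix such copies, and compute their median by a sorting network of minima and maxima. This is a deterministic monotone program with $N^{O(1)}L$ steps, and the extra factor is absorbed in $2^{o(N)}$. ∎
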